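# PCE-Net Below the Intrinsic Dimension: A Sharp Threshold for Diagonal Gaussian Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** PCE-Net predicts an output by averaging a polynomial over the Gaussian distribution that an encoder assigns to the input. The encoder is fixed before the outputs are fitted, so it is natural to ask how many latent variables one encoder needs in order to serve every target. We answer this for continuous encoders with diagonal covariance, exact averages and unrestricted polynomial degree. On the $n$-dimensional unit ball, some encoder with $m$ latent variables approximates all continuous targets uniformly if and only if $m>n/2$. For $m\le n/2$, every encoder has error at least $1/2$ on some 1-Lipschitz target.

For $m\ge2$, the proof constructs a single continuous constraint $s_m=g(s_1,\dots,s_{m-1})$ on the variances under which Gaussian mixtures with compactly supported mixing measure are identifiable. The means are left free. This identifiable family has dimension $2m-1$, whereas sufficiently smooth ones have dimension at most $m$. The function $g$ can have modulus of continuity $(\log 1/r)^{-a}$ for any given $0<a<1$, and for no $a>1$. When $m>n/2$, neural network encoders achieve any prescribed accuracy on the 1-Lipschitz targets. The results concern existence, and give no rates or training guarantees.

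**MSC codes:** 41A30, 62H30, 35K05, 68T07

## 1. Introduction

Surrogate models for high-dimensional systems are often built in two stages: the input is compressed, and an inexpensive model is fitted to the compressed data. In PCE-Net, introduced by Fink Shustin et al. [5], the first stage is a variational autoencoder. It assigns to an input $x$ a Gaussian distribution on $\mathbb R^m$ with mean $\mu(x)$ and variances $s(x)=(s_1(x),\dots,s_m(x))$. The second stage fits a polynomial chaos expansion (PCE) $P$, and the prediction is the average of $P$ over latent samples. As the number of samples grows, this prediction tends to

$$
\tilde y(x)=\mathbb E\,P(Z),\qquad Z\sim\mathcal N\big(\mu(x),\operatorname{diag}s(x)\big). \tag{1}
$$

We work throughout with the exact average (1).

The latent dimension $m$ is a hyperparameter. Consider the double pendulum of [5], whose state consists of two angles and two velocities. One expects four latent variables to be necessary if every continuous function of the state is to remain learnable. In the experiment of [5], $m$ is accordingly set to the number of variables that are varied.

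Two counts suggest different answers. The encoder returns $2m$ numbers, so it can distinguish the points of a $2m$-dimensional set. On the other hand, (1) solves $m$ heat equations in these numbers, and it is determined by a function of only $m$ variables. The second count is the correct limit for a fixed smooth encoder (Theorem 4).

In this paper, we show that for continuous encoders the $m$ heat equations cost only one dimension in total. One encoder can serve all continuous targets on an $n$-dimensional ball exactly when

$$
n\le 2m-1 .
$$

The same threshold governs neural network encoders, if one asks for a prescribed accuracy on all 1-Lipschitz targets. For the double pendulum with bounded velocities, three latent variables are necessary and sufficient.

In our set-up, the data space $\mathcal X$ is a compact subset of a Euclidean space. An *encoder* is a continuous map

$$
E=(\mu,s):\mathcal X\to\mathbb R^m\times(0,\infty)^m .
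$$

Its *responses* are the functions (1), where $P$ ranges over all real polynomials. We call $E$ *universal* if its responses are dense in $C(\mathcal X)$ in the uniform norm. Only $P$ may depend on the target.

**Outline.** Section 2 collects the background and discusses prior work. Section 3 states the main results and derives the threshold from an identifiability theorem. Section 4 treats other data spaces. The identifiability theorem is proved in Appendix A, and the two results on regularity in Appendix B.

## 2. Preliminaries

We first fix notation, and then describe averaged polynomials, identifiability and the cutoff functions used in the proofs. We close with related work.

**Notation.** We use standard multi-index notation, with $(2\alpha)!=\prod_j(2\alpha_j)!$. The closed Euclidean unit ball is $\mathbb B^n$. We write $s=(s',s_m)$ with $s'\in\mathbb R^{m-1}$. Constants $C,c>0$ may change from line to line. A map $f$ has *logarithmic modulus* $a>0$ if

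$$
|f(x)-f(y)|\le C\Big(\log\frac1{|x-y|}\Big)^{-a}\qquad\text{whenever }0<|x-y|\le\tfrac12 .
$$

### 2.1 Averaged Polynomial Chaos

For a polynomial $P$ on $\mathbb R^m$, put

$$
\bar P(\mu,s)=\exp\Big(\tfrac12\sum_js_j\partial_j^2\Big)P(\mu).
$$

The exponential series terminates, and (1) equals $\bar P(E(x))$. The functions $\bar P$ are multivariate heat polynomials [14]. They are exactly the polynomial solutions of

$$
\partial_{s_j}u=\tfrac12\partial_{\mu_j}^2u,\qquad j=1,\dots,m, \tag{2}
$$

because such a solution is determined by its restriction to $s=0$. Parseval's identity for Hermite expansions under $\mathcal N(\mu,\operatorname{diag}s)$ reads

$$
\overline{PQ}=\sum_\beta\frac{s^\beta}{\beta!}\,\partial_\mu^\beta\bar P\;\partial_\mu^\beta\bar Q. \tag{3}
$$

We also need a maximum principle. Let $K\subset\mathbb R^{2m}$ be compact, and let $p$ lie in a bounded component $\Omega$ of its complement. Let $\Pi_j$ be the plane through $p$ on which only $(\mu_j,s_j)$ vary. Then

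$$
\min_{K\cap\Pi_j}\bar P\ \le\ \bar P(p)\ \le\ \max_{K\cap\Pi_j}\bar P. \tag{4}
$$

Indeed, $\Omega\cap\Pi_j$ is bounded and open in $\Pi_j$, with boundary in $K$. By (2), the functions $\pm\bar P+\varepsilon\mu_j^2$ have no local maximum in $\Pi_j$ when $\varepsilon>0$. Letting $\varepsilon\to0$ gives (4).

### 2.2 Identifiability of Mixtures

A set $K\subset\mathbb R^m\times(0,\infty)^m$ is *identifiable* if distinct compactly supported probability measures $\nu$ on $K$ give distinct mixtures $\int\mathcal N(\mu,\operatorname{diag}s)\,d\nu$. For compact $K$, let $\mathcal V(K)$ be the closure in $C(K)$ of the functions $\bar P$. The following duality is standard; compare [2].

**Lemma 1.** *A compact set $K$ is identifiable if and only if $\mathcal V(K)=C(K)$. An encoder is universal if and only if it is injective and its image is identifiable.*

*Proof.* The mixture of a finite signed measure $\nu$ on $K$ has an entire Fourier transform. It therefore vanishes exactly when all its moments vanish, that is, when $\nu$ annihilates $\mathcal V(K)$. Such a $\nu$ has mass zero, so it is a multiple of a difference of probability measures. The Hahn–Banach theorem gives the first statement. The second follows because a universal encoder must separate points, and an injective encoder is a homeomorphism onto its image. ∎

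Thus universality also means that the aggregate latent distribution determines the input distribution.

### 2.3 Gevrey Cutoffs

For $\kappa>1$, let $G^\kappa$ be the class of smooth functions on a Euclidean space that satisfy $\sup|\partial^\alpha f|\le C^{|\alpha|+1}\alpha!^{\kappa}$ for some $C$ and all $\alpha$. By the Leibniz rule it is an algebra. Every ball supports a nonnegative $\varphi\in G^\kappa$ of integral one [7, Theorem 1.3.5]. Integration by parts gives

$$
|\hat\varphi(\xi)|\le C\exp(-c|\xi|^{1/\kappa}). \tag{5}
$$

Taking a primitive in one variable gives a function $\psi\in G^\kappa$ with

$$
0\le\psi\le1,\qquad\psi=0\text{ on }(-\infty,-\tfrac14],\qquad\psi=1\text{ on }[\tfrac14,\infty). \tag{6}
$$

### 2.4 Related Prior Work

Teicher showed that normal mixtures are identifiable when only the mean or only the variance varies, but not when both vary freely [15, 16]. He also showed that identifiability passes to products [17]. Bruni and Koch [3] studied continuous mixtures with unknown mean and variance functions. Le, Bariletto, Rinaldo and Ho [10] showed that differential equations in the parameters, such as (2), obstruct identifiability.

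The closest work is that of Nguyen and Nguyen [13]. They restore identifiability by restricting the mixing measure to suitable curves in the location–scale half-plane. A product of $m$ such curves is an identifiable family of dimension $m$. We know of no earlier identifiable family of diagonal Gaussians on $\mathbb R^m$ whose topological dimension exceeds $m$.

Topological obstructions for deterministic autoencoders are studied in [1, 9]. Kvalheim and Sontag [9] show that a latent dimension equal to the intrinsic dimension suffices once a set of small measure is discarded.

Our results differ from these in three respects: (a) the identifiable family has codimension one for every $m$; (b) the latent dimension can be below the intrinsic dimension, with no data discarded; and (c) the critical exponent in the modulus of continuity of the constraint is determined.

Several ideas in the proofs are classical. The series (8) below is Tychonoff's [18], and is also the basis of flatness methods in control [11]. The use of a function that varies along a rough set while its derivatives there are negligible goes back to Whitney [20]. Adding ever faster corrugations follows Nash [12]. The contrast between continuous and smooth encoders parallels the theorems of Kolmogorov [8] and Vitushkin [19] on superpositions, and Theorem 4 is a derivative count of the kind familiar in that subject.

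## 3. The Latent Dimension of PCE-Net

In this section, we state the threshold and the identifiability theorem behind it. We then describe how regular the encoders can be.

**Theorem 1.** *Let $\mathcal X=\mathbb B^n$, with $m,n\ge1$.*

*(a) If $m>n/2$, there is a universal encoder with $m$ latent variables.*

*(b) If $m>n/2$ and $\varepsilon>0$, there are a degree $\ell$ and an encoder, with $(\mu,\log s)$ given by a sigmoid network with one hidden layer, such that every 1-Lipschitz $F:\mathbb B^n\to\mathbb R$ is uniformly within $\varepsilon$ of a response with $\deg P\le\ell$.*

*(c) If $m\le n/2$, then for every encoder there is a 1-Lipschitz $F$ at uniform distance at least $1/2$ from all responses.*

The positive statements rest on the following theorem, proved in Appendix A.

**Theorem 2.** *Let $m\ge2$ and $0<a<1$, and let $j(k)$ run cyclically through $1,\dots,m-1$. There are integers $N_1<N_2<\cdots$ such that*

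$$
g(s')=2+\sum_{k\ge1}\frac{\cos(\pi N_ks_{j(k)})}{(\log N_k)^a} \tag{7}
$$

*is positive and has logarithmic modulus $a$, and the hypersurface*

$$
\{(\mu,s)\in\mathbb R^m\times(0,\infty)^m:\ s_m=g(s')\}
$$

*is identifiable.*

*Proof of Theorem 1.* (a) If $m=1$, then $n=1$. The encoder $E(x)=(x,1)$ is universal, since $P\mapsto\bar P(\cdot,1)$ is a bijection of the polynomials. If $m\ge2$, regard $\mathbb B^n$ as a subset of $\mathbb R^{2m-1}$, and put

$$
\mu=(x_1,\dots,x_m),\qquad s'=(2+x_{m+1},\dots,2+x_{2m-1}),\qquad s_m=g(s').
$$

This encoder is injective, so it is universal by Theorem 2 and Lemma 1.

(b) Constants are responses, so we may assume $F(0)=0$. These targets form a compact subset of $C(\mathbb B^n)$. Let $E$ be the encoder from (a). By compactness, there are polynomials $P_1,\dots,P_q$ such that every target is within $\varepsilon/2$ of some $\bar P_i\circ E$. If $E'$ is uniformly close enough to $E$, then $\|\bar P_i\circ E'-\bar P_i\circ E\|_\infty\le\varepsilon/2$ for all $i$. Sigmoid networks with one hidden layer are dense in $C(\mathbb B^n)$ [4], so $E'$ can be chosen of the stated form. Take $\ell=\max_i\deg P_i$.

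(c) Let $S$ be the unit sphere of a $2m$-dimensional subspace of $\mathbb R^n$. Consider

$$
H_t(x)=E(x)-E(-tx),\qquad x\in S,\quad 0\le t\le1 .
$$

Suppose first that $H_t(x)=0$ for some $x$ and $t$. Every response then takes equal values at $x$ and $-tx$. The target $F=\langle x,\cdot\rangle$ takes the values $1$ and $-t$ there, so its error is at least $1/2$.

Otherwise, $H$ is a homotopy in $\mathbb R^{2m}\setminus\{0\}$ from $E|_S-E(0)$ to an odd map. Odd self-maps of a sphere have odd degree [6, Proposition 2B.6], so $E|_S$ has nonzero winding number around $E(0)$. Hence $E(0)$ lies in a bounded component of the complement of $E(S)$. By (4), every response satisfies $\tilde y(0)\le\max_S\tilde y$. If $\tilde y$ is within $\varepsilon$ of $F(x)=-|x|$, this gives $-\varepsilon\le-1+\varepsilon$, so $\varepsilon\ge1/2$. ∎

*Remark.* The gain comes from the variances. If they are constant and $m<n$, the Borsuk–Ulam theorem gives antipodal unit vectors with the same code. Some linear 1-Lipschitz target then has error at least $1$.

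**Regularity of the Encoder.** The function (7) is very rough. The next two theorems, proved in Appendix B, show that roughness is necessary. The first shows that $a=1$ is the critical exponent when the means are free.

**Theorem 3.** *Let $s:[0,1]\to(0,\infty)^m$ have logarithmic modulus $a>1$, with $s(0)\ne s(1)$. For every closed ball $B\subset\mathbb R^m$ of positive radius, the set $B\times s([0,1])$ is not identifiable. In particular, no positive function $g$ with logarithmic modulus $a>1$ makes the hypersurface in Theorem 2 identifiable.*

The second applies to encoders of any form, under a stronger smoothness assumption.

**Theorem 4.** *Let $n>m$, and let $k$ satisfy $\binom{k+n}{n}>\binom{2k+m}{m}$, as all large $k$ do. If an encoder on $\mathcal X\subset\mathbb R^n$ is of class $C^{2k}$ on some open ball contained in $\mathcal X$, then it is not universal.*

*Remark.* For $n/2<m<n$, sigmoid network encoders therefore reach every positive tolerance on the 1-Lipschitz targets, but no single one is universal.

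## 4. Other Data Spaces

In this section, we apply the results to general compact data spaces. Let $m(\mathcal X)$ be the least latent dimension of a universal encoder. Let $e\ge1$ be the least dimension of a Euclidean space in which $\mathcal X$ embeds topologically.

**Corollary 5.** *We have*

$$
\lceil e/2\rceil\ \le\ m(\mathcal X)\ \le\ \lfloor e/2\rfloor+1 .
$$

*The upper bound is attained in each of the following cases: (i) $e$ is odd; (ii) $\mathcal X$ contains a topological $e$-ball; (iii) $e\ge3$ and $\mathcal X$ is a closed manifold of dimension $e-1$.*

*Proof.* A universal encoder embeds $\mathcal X$ in $\mathbb R^{2m}$, which gives the lower bound. By the Tietze extension theorem, universality passes to closed subsets. Embedding $\mathcal X$ in $\mathbb B^e$ and applying Theorem 1(a) gives the upper bound. In case (i) the bounds agree, and case (ii) follows from Theorem 1(c).

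In case (iii), it remains to exclude a universal encoder with $2m=e\ge4$. By the Jordan–Brouwer separation theorem, the complement of its image $K$ has a bounded component. Choose a point $p$ there. The planes $\Pi_1$ and $\Pi_2$ meet only at $p$, so $K\cap\Pi_1$ and $K\cap\Pi_2$ are disjoint nonempty compact sets. By (4),

$$
\min_{K\cap\Pi_2}\bar P\ \le\ \max_{K\cap\Pi_1}\bar P .
$$

A continuous function equal to $0$ on $K\cap\Pi_1$ and to $1$ on $K\cap\Pi_2$ is therefore not in $\mathcal V(K)$. ∎

**Spheres and tori.** For $n\ge2$, the $n$-sphere and the $n$-torus have $e=n+1$. Each needs exactly $\lceil n/2\rceil+1$ latent variables.

**Double pendulum.** With each velocity restricted to a closed interval, the state space is a product of two annuli in $\mathbb R^4$. Assume that the observations depend continuously and injectively on the state. Then $m(\mathcal X)=3$, while a universal encoder that is smooth in the state needs four latent variables. If only the two initial angles vary over a square, as in the experiment of [5], the minimum is two, which is the value used there.

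## 5. Conclusions

We determined the latent dimension needed for the averaged responses of PCE-Net, with a continuous diagonal encoder, to approximate every continuous target on an $n$-dimensional ball. It is $\lfloor n/2\rfloor+1$. One sufficiently rough relation among the variances removes the obstruction created by all $m$ heat equations.

We have not bounded the degree or the coefficients of the polynomials, so the results do not control the error made when (1) is replaced by a sample average. Nor do we claim that variational training finds these encoders. The arguments leave open the borderline exponent $a=1$, Hölder encoders whose means are not free, full covariance matrices, and the remaining even values of $e$ in Corollary 5.

## Appendix A. An Identifiable Hypersurface

The aim is to show that $\mathcal V(K)$ is closed under multiplication by the variances. This follows if $s_j$ can be approximated on the graph of $g$ by functions whose derivatives are all small there. On a corrugated graph this is possible, because a function can gain its value slowly along many long folds.

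For $\Gamma\subset\mathbb R^m$, $R>0$ and a smooth function $h$ of $s$, define the seminorm

$$
[h]_{\Gamma,R}=\sum_{\alpha\ne0}\frac{R^{|\alpha|}}{(2\alpha)!}\,\sup_\Gamma|\partial^\alpha h| .
$$

### A.1 Multiplication by a Variance

**Lemma 2.** *Let $\Gamma\subset(0,\infty)^m$ be compact, let $1<\kappa<2$, and fix $j$. Suppose that for all $R,\varepsilon>0$ there is a function $h$ with*

$$
h-s_j\in G^\kappa,\qquad\sup_\Gamma|h-s_j|<\varepsilon,\qquad[h]_{\Gamma,R}<\varepsilon .
$$

*Then $s_j\mathcal V(K)\subset\mathcal V(K)$ for every $K=[-\rho,\rho]^m\times\Gamma$.*

*Proof.* We first show that the two inequalities can be met by a polynomial $h$. Convolve $h-s_j$ with Gaussians whose variances tend to zero. The convolutions obey the same $G^\kappa$ bounds, and each derivative converges uniformly. Since $(2\alpha)!\ge\alpha!^2$ and $\kappa<2$, dominated convergence gives convergence in $[\cdot]_{\Gamma,R}$.

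Each convolution is entire, so its Taylor polynomials converge uniformly on the complex unit polydiscs centered on $\Gamma$. By Cauchy's inequalities, the errors in the derivatives on $\Gamma$ are at most $o(1)\,\alpha!$, uniformly in $\alpha$. Hence the Taylor polynomials also converge in the seminorm. Adding back $s_j$ gives the required polynomial.

Now take such a polynomial $h$ for $R=2(\rho+1)^2$, and put

$$
U(\mu,s)=\sum_\alpha\frac{2^{|\alpha|}\mu^{2\alpha}}{(2\alpha)!}\,\partial^\alpha h(s). \tag{8}
$$

Termwise differentiation shows that $U$ solves (2). Thus $U=\bar P$ for some polynomial $P$. For $s\in\Gamma$ and complex $\mu$ with all $|\mu_i|\le\rho+1$, we have $|U-s_j|\le2\varepsilon$. Cauchy's inequalities give

$$
|\partial_\mu^\beta(U-s_j)|\le2\varepsilon\,\beta!\qquad\text{on }K .
$$

For any polynomial $Q$, formula (3) now yields

$$
\sup_K\big|\overline{PQ}-s_j\bar Q\big|\le2\varepsilon\sum_\beta\sup_K\big|s^\beta\partial_\mu^\beta\bar Q\big| .
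$$

The sum is finite and independent of $\varepsilon$. Hence $s_j\bar Q\in\mathcal V(K)$, and the claim follows by taking limits in $\bar Q$. ∎

### A.2 One Corrugation

Fix $0<a<1$ and $1<\kappa<2-a$, and let $\psi\in G^\kappa$ satisfy (6).

**Lemma 3.** *Let $f(s')$ be a real trigonometric polynomial, and let $j<m$. For an integer $N\ge3$, put $\delta=(\log N)^{-a}$ and*

$$
W_N=\big\{s\in\mathbb R^m:\ |s_m-f(s')-\delta\cos(\pi Ns_j)|\le\delta/4\big\}.
$$

*There are functions $h_N$ with $h_N-s_j\in G^\kappa$ and $|h_N-s_j|\le2/N$, such that $[h_N]_{W_N,R}\to0$ as $N\to\infty$, for every $R$.*

*Proof.* Put $y(s)=s_m-f(s')$, $t=Ns_j$ and $\Psi=\psi(y/\delta)$. The constants below may depend on $f,m,\kappa,R$, but not on $N$.

*Step 1: derivatives of $\Psi$.* There is $L\ge1$ such that $|y(s+\zeta)-y(s)|\le L\max_i|\zeta_i|$ for all real $s$ and all complex $\zeta$ in the unit polydisc. Let $q=|\alpha|\ge1$. At $\zeta=0$, the function $\Psi(s+\zeta)$ has the same derivatives up to order $q$ as

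$$
\sum_{p=0}^q\frac{\psi^{(p)}(y(s)/\delta)}{p!}\Big(\frac{y(s+\zeta)-y(s)}{\delta}\Big)^p .
$$

This expression is holomorphic in $\zeta$. It is bounded by $C^qq!^{\kappa-1}$ on the polydisc of radius $\delta/L$. Cauchy's inequalities and $q!\le m^q\alpha!$ give

$$
\sup|\partial^\alpha\Psi|\le(C/\delta)^{|\alpha|}\alpha!^{\kappa}. \tag{9}
$$

Put $\gamma=2-\kappa$, so that $\gamma>a$. For $x\ge0$,

$$
\frac{x^p}{p!^{\gamma}}=2^{-p}\Big(\frac{(2x)^{p/\gamma}}{p!}\Big)^{\gamma}\le2^{-p}\exp\big(\gamma(2x)^{1/\gamma}\big).
$$

Together with (9) and $(2\alpha)!\ge\alpha!^2$, this gives

$$
[\Psi]_{\mathbb R^m,R}\le\Big(\sum_{p\ge0}\frac{(C/\delta)^p}{p!^{\gamma}}\Big)^m\le C\exp\big(C(\log N)^{a/\gamma}\big)=o(N). \tag{10}
$$

*Step 2: definition of $h_N$.* For $i\in\mathbb Z$, let

$$
\theta_i(t)=\psi(t-i)-\psi(t-i-1),\qquad A_i=i+\tfrac12-(-1)^i\big(\Psi-\tfrac12\big).
$$

The $\theta_i$ form a nonnegative partition of unity. Each is supported in $[i-\frac14,i+\frac54]$ and equals one on $[i+\frac14,i+\frac34]$. Define

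$$
h_N=\frac1N\sum_i\theta_i(t)A_i,\qquad\text{so that}\qquad h_N-s_j=\frac1N\sum_i\theta_i(t)(A_i-t).
$$

Since $i\le A_i\le i+1$, we have $|A_i-t|\le5/4$ on the support of $\theta_i$. Hence $|h_N-s_j|\le2/N$. At most two terms of the last sum are nonzero near any point. By (9) and the Leibniz rule, they obey $G^\kappa$ bounds that are uniform in $i$. Thus $h_N-s_j\in G^\kappa$.

*Step 3: derivatives on $W_N$.* Consider a point of $W_N$. If $i+\frac14<t<i+\frac34$ for some $i$, then $h_N=A_i/N$ near that point.

Otherwise, $|t-i|\le\frac14$ for some $i$. The definition of $W_N$ then gives

$$
(-1)^i\,\frac y\delta\ \ge\ \frac1{\sqrt2}-\frac14\ >\ \frac14 .
$$

So $\Psi-\frac12=(-1)^i/2$ near the point, and $A_{i-1}=A_i=i$ there. Only $\theta_{i-1}$ and $\theta_i$ can be nonzero nearby, so $h_N$ is locally equal to the constant $i/N$.

In both cases $|\partial^\alpha h_N|\le|\partial^\alpha\Psi|/N$ for all $\alpha\ne0$. The claim follows from (10). ∎

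### A.3 Proof of Theorem 2

Start with $g_0=2$ and $N_0=\delta_0=1$. Given $g_{k-1}$, apply Lemma 3 with $f=g_{k-1}$ and $j=j(k)$. For an integer $N_k\ge3$, write $\delta_k=(\log N_k)^{-a}$, and let $W^{(k)}$ and $h^{(k)}$ be the resulting set and function. Choose $N_k$ so large that

$$
\delta_k\le\tfrac15\delta_{k-1},\qquad N_k\delta_k\ge2N_{k-1}\delta_{k-1},\qquad[h^{(k)}]_{W^{(k)},k}\le\tfrac1k .
$$

Set $g_k=g_{k-1}+\delta_k\cos(\pi N_ks_{j(k)})$.

Since $\sum_{l>k}\delta_l\le\delta_k/4$, the functions $g_k$ converge uniformly to the function $g$ in (7), and $g\ge7/4$. The same inequality shows that the graph of $g$ lies in every $W^{(k)}$.

For two points at distance $r\le\frac12$, the values of $g$ differ by at most

$$
\pi r\sum_{N_k\le1/r}N_k\delta_k+2\sum_{N_k>1/r}\delta_k\ \le\ \big(2\pi+\tfrac52\big)\Big(\log\frac1r\Big)^{-a},
$$

where the sums run over $k\ge1$. Here we bounded each sum by a geometric series, and used that $N(\log N)^{-a}$ increases for $N\ge3$. So $g$ has logarithmic modulus $a$.

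Let $\Gamma$ be the graph of $g$ over a compact subset of $(0,\infty)^{m-1}$, and let $K=[-\rho,\rho]^m\times\Gamma$. Each $j<m$ equals $j(k)$ for infinitely many $k$. The corresponding functions $h^{(k)}$ verify the hypothesis of Lemma 2. Hence $\mathcal V(K)$ is invariant under multiplication by $s_1,\dots,s_{m-1}$. As $\mathcal V(K)$ is closed, the Weierstrass theorem gives invariance under multiplication by every continuous function of $s'$, including $s_m=g(s')$.

Finally,

$$
\overline{z^\alpha}=\mu^\alpha+\sum_{|\beta|<|\alpha|}c_{\alpha\beta}(s)\,\mu^\beta
$$

with polynomial coefficients $c_{\alpha\beta}$. Induction on $|\alpha|$ gives $\mu^\alpha\in\mathcal V(K)$. Thus $\mathcal V(K)$ contains every polynomial in $(\mu,s)$, and so equals $C(K)$. Every compact subset of the hypersurface lies in some such $K$, and Lemma 1 completes the proof. ∎

## Appendix B. Obstructions for Regular Encoders

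### B.1 Proof of Theorem 3

For a differentiable path, $\bar P(\mu,s(t))$ solves an evolution equation, and integration by parts produces a measure that annihilates it. For a rough path, we cancel the oscillations at each scale by a truncated exponential.

Let $s^{(k)}$, $k\ge0$, be the piecewise linear interpolant of $s$ on a uniform grid with $\lceil\exp(2^k)\rceil$ intervals. Put $\sigma_0=s^{(0)}$ and $\sigma_k=s^{(k)}-s^{(k-1)}$ for $k\ge1$. With $d_k=2^k$, the assumed modulus gives

$$
|\sigma_k|\le C2^{-ak},\qquad|\dot\sigma_k|\le C\exp(d_k).
$$

Here and below, derivatives in $t$ are taken away from the grid points. Define

$$
D_k(t)=-\tfrac12\sum_j\sigma_{k,j}(t)\,\partial_{\mu_j}^2,\qquad T_k(x)=\sum_{p=0}^{d_k}\frac{x^p}{p!}.
$$

The operators $D_k$ and $\dot D_k$ all commute, and they are formally self-adjoint in $\mu$.

Put $b=2/(1+a)$, so that $b<1$. Choose $1<\kappa<1/b$, and a function $\varphi\in G^\kappa$ supported in $B$ with integral one. For an integer $J\ge0$, define

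$$
\phi_J=\prod_{k\le J}T_k(D_k)\,\varphi,\qquad
f_J=-\sum_{k\le J}\dot D_k\frac{D_k^{d_k}}{d_k!}\prod_{l\le J,\ l\ne k}T_l(D_l)\,\varphi .
$$

Both are supported in $B\times[0,1]$, and

$$
\int\phi_J\,d\mu=1,\qquad\int f_J\,d\mu=0. \tag{11}
$$

Since $T_k'(x)-T_k(x)=-x^{d_k}/d_k!$, we have $f_J=\partial_t\phi_J-\sum_{k\le J}\dot D_k\phi_J$. For a polynomial $P$, let $u_J(\mu,t)=\bar P(\mu,s^{(J)}(t))$. By (2), $\partial_tu_J=-\sum_{k\le J}\dot D_ku_J$. Therefore

$$
\frac{d}{dt}\int\phi_Ju_J\,d\mu=\int f_Ju_J\,d\mu .
$$

Integrating in $t$ shows that $u_J$ is annihilated by the signed measure

$$
\nu_J=\phi_J(\mu,1)\,d\mu\otimes\delta_{\{1\}}-\phi_J(\mu,0)\,d\mu\otimes\delta_{\{0\}}-f_J\,d\mu\,dt,
$$

where $\delta_{\{t\}}$ is a unit point mass. This measure does not depend on $P$.

We now bound $\nu_J$ uniformly in $J$. Put $x_k=C_02^{-ak}|\xi|^2$, with $C_0$ so large that the Fourier symbol of $D_k$ has modulus at most $\exp(-2)\,x_k$. The symbol of $\dot D_kD_k^{d_k}/d_k!$ then has modulus at most

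$$
C|\xi|^2\exp(-d_k)\frac{x_k^{d_k}}{d_k!}\le C|\xi|^2\exp(-d_k)\,T_k(x_k).
$$

With $M(\xi)=\prod_{k\ge0}T_k(x_k)$, the Fourier transforms in $\mu$ therefore satisfy

$$
|\hat\phi_J|+|\hat f_J|\le C(1+|\xi|^2)\,M(\xi)\,|\hat\varphi(\xi)|. \tag{12}
$$

For $x\ge0$ we have both $T_k(x)\le\exp(x)$ and $T_k(x)\le(1+x)^{d_k}$. The first bound shows that $M$ is locally bounded. For $|\xi|\ge2$, the two bounds and the identity $2-ab=b$ give

$$
\log M(\xi)\le\sum_{2^k\le|\xi|^b}2^k\log(1+C_0|\xi|^2)+\sum_{2^k>|\xi|^b}x_k\le C|\xi|^b\log|\xi| .
$$

By (5) and $1/\kappa>b$, the right side of (12) is integrable. Hence $\phi_J$ and $f_J$ are uniformly bounded, and so are the total variations of the $\nu_J$.

Let $\nu$ be a weak-* limit of a subsequence. Since $u_J\to\bar P(\mu,s(t))$ uniformly on $B\times[0,1]$, the measure $\nu$ annihilates $\bar P(\mu,s(t))$ for every $P$. By (11), its marginal in $t$ is $\delta_{\{1\}}-\delta_{\{0\}}$. The image of $\nu$ under $(\mu,t)\mapsto(\mu,s(t))$ thus annihilates every $\bar P$. It is nonzero, because its marginal in $s$ is $\delta_{\{s(1)\}}-\delta_{\{s(0)\}}$. By Lemma 1, $B\times s([0,1])$ is not identifiable.

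For the last assertion, apply this to the graph of $g$ over a line segment. ∎

### B.2 Proof of Theorem 4

Let $u=\bar P\circ E$. We have $\partial_{\mu_j}\bar P=\overline{\partial_jP}$ and $\partial_{s_j}\bar P=\frac12\overline{\partial_j^2P}$. On the given ball, the chain rule therefore gives

$$
\partial^\alpha u(x)=\sum_{|\beta|\le2k}A_{\alpha\beta}(x)\,\overline{\partial^\beta P}(E(x)),\qquad|\alpha|\le k .
$$

The coefficients $A_{\alpha\beta}$ are of class $C^k$ and do not depend on $P$.

The matrix $(A_{\alpha\beta})$ has $\binom{k+n}{n}$ rows and $\binom{2k+m}{m}$ columns, so its rows are linearly dependent. Near a point where its rank is maximal, the rank is constant. There, Cramer's rule gives a nowhere zero left null vector $(c_\alpha(x))$ of class $C^k$. The operator $L=\sum_{|\alpha|\le k}c_\alpha\partial^\alpha$ is nonzero, and $Lu=0$ on this neighborhood for every response $u$.

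Choose a smooth function $v$ with $Lv\not\equiv0$, and a smooth $\varphi$ compactly supported in the neighborhood with $\int\varphi\,Lv\,dx\ne0$. The continuous function

$$
L^*\varphi=\sum_{|\alpha|\le k}(-1)^{|\alpha|}\partial^\alpha(c_\alpha\varphi)
$$

is then nonzero and orthogonal to every response. Hence the responses are not dense in $C(\mathcal X)$. ∎
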